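\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1: #2}}

\title{A Sharp Patience Threshold for Uniqueness of Stationary Payoffs in Monotone Coalitional Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I determine how patient players must be before random-proposer bargaining over a monotone transferable-utility game, ending when one coalition forms, can have several stationary payoff vectors. The answer is an explicit constant $\delta^*\approx0.8867$. If no discount factor exceeds $\delta^*$, stationary expected payoffs are unique for every number of players, every monotone voting rule and characteristic function, and all positive recognition probabilities. At every larger common discount factor, uniqueness fails in some superadditive game with uniform recognition. Monotone games with small recognition probabilities have a second threshold, exactly $8/9$. Up to that value, the diameter of the equilibrium payoff set, relative to total surplus, vanishes with the largest recognition probability. Above it, the diameter can stay bounded away from zero and the number of payoff vectors can grow linearly with the number of players, even when all winning coalitions produce nearly the same surplus.
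\end{abstract}

\section{Introduction}

The random-proposer model of Baron and Ferejohn (1989) is a standard tool for predicting which coalition forms and how it divides its surplus. It gives a definite prediction when its stationary equilibria all have the same expected payoffs. Eraslan and McLennan (2013) proved that they do, under any voting rule, if every winning coalition divides the same surplus. They asked what happens when the surplus varies. This is the relevant case whenever parties differ in competence or firms hold complementary assets.

With variable surplus, uniqueness can fail. Evdokimov (2026) gives a three-player counterexample with a strictly monotone characteristic function. He restores uniqueness, in the absence of delay, by assuming $M^\natural$-concavity, that is, gross substitutes. This assumption excludes complementarities and also many weighted voting rules. Two players in his counterexample, however, have discount factor $64/65$. This suggests restricting patience and leaving the surplus function free.

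This paper shows that a restriction on patience is enough, and finds the exact restriction. I use Evdokimov's model, in which utility is transferable and bargaining stops at the first agreement. A game is \emph{monotone} if adding players to a feasible coalition keeps it feasible and does not reduce its surplus. Define
\begin{equation}\label{constant}
\Phi(b)=8\sqrt{b^2+(1-b)^2}+b^2+6b,\qquad t^*=\min_{b\ge0}\Phi(b),\qquad \delta^*=\frac{t^*}{1+t^*}.
\end{equation}
Numerically, $t^*\approx7.8264$ and $\delta^*\approx0.8867$.

There are three results. First, Theorem~\ref{main} shows that every monotone game with all discount factors at most $\delta^*$ has a unique stationary expected payoff vector. The bound does not depend on the number of players, the voting rule, the surplus function, or the recognition probabilities. It cannot be raised, even for superadditive games with uniform recognition and a common discount factor. On the uniqueness region, payoffs are continuous in the primitives and each player's discounted continuation payoff is nondecreasing in her own discount factor.

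Second, Theorem~\ref{large} treats large legislatures, meaning monotone games in which every recognition probability is small. Payoffs in all such games are approximately unique when discount factors are at most $8/9$, and this constant is also sharp. Part of the result applies at every level of patience: two equilibria can be far apart only if, in one of them, some player belongs to the formed coalition with probability above $8/9$.

Third, Proposition~\ref{many} shows that the theorem of Eraslan and McLennan has no uniform extension to nearly constant surplus once the discount factor exceeds $8/9$. For any $\varepsilon>0$, there are monotone games with all surpluses in $[1,1+\varepsilon]$ and arbitrarily many equilibrium payoff vectors.

The proof of uniqueness shows that every equilibrium has fixed point index $+1$. Without gross substitutes, there is no control over which coalitions are tied for a proposer. I therefore consider all payoff movements that keep the equilibrium proposals optimal, and show that a quadratic expression is nonnegative along each of them. Each movement sorts the players into tiers that recruit only from the same or higher tiers. The problem then reduces to an inequality for finitely many random variables, Lemma~\ref{tier}, whose best constant is $t^*$. Its extremal configuration supplies the counterexamples above $\delta^*$.

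Index arguments for uniqueness in bargaining appear in Kalandrakis (2006), Eraslan and McLennan (2013), and Gomes (2015). From Evdokimov (2026) I take the payoff correspondence, the homotopy to a constant map, and the idea of ordering players by proposer surplus. Testing a quadratic form on a cone of critical directions is a standard device for variational inequalities (Facchinei and Pang, 2003). The main new steps are the reduction to Lemma~\ref{tier}, the lemma itself, and the matching constructions.

Earlier uniqueness theorems allow all discount factors and restrict the surplus. Eraslan (2002) treats a fixed surplus under quota rules. Yan (2009a) treats symmetric games, and a subclass of the equilibria of convex games, under uniform recognition and common discounting. These results and those of Eraslan and McLennan and of Evdokimov remain needed above $\delta^*$, and Evdokimov's also covers some non-monotone games. Ambrus and Lu (2015) obtain uniqueness for monotone games under a different protocol, with continuous time and a deadline. The closest predecessor of my counterexamples is a 150-player superadditive example of Yan (2009b), which also has uniform recognition and common discounting.\footnote{My account of Yan's two papers follows Evdokimov (2026).}

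Section~\ref{model} sets out the model, and Section~\ref{multiplicity} constructs games with multiple payoffs. Section~\ref{tiers} develops the tier inequality, which Section~\ref{uniqueness} uses to prove uniqueness. Section~\ref{legislatures} treats large legislatures. Section~\ref{applications} gives applications and comparative statics, and Section~\ref{conclusion} concludes. Three proofs are in the appendix.

\section{The model}\label{model}

The players are $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has recognition probability $p_i>0$, where $\sum_ip_i=1$, and discount factor $\delta_i\in(0,1)$. A non-empty family $\mathcal W$ of non-empty coalitions is feasible, and $\chi:\mathcal W\to\R_{++}$ gives their surpluses. Except in Example~\ref{nonmonotone}, the game is \emph{monotone}: if $C\in\mathcal W$ and $C\subseteq D\subseteq N$, then $D\in\mathcal W$ and $\chi(C)\le\chi(D)$.

Each period a proposer is drawn according to $p$. She may pass, or name a feasible coalition containing herself and a nonnegative division of its surplus. If all members accept, the division is implemented, outsiders get zero, and the game ends. Otherwise a new period begins. Utility is linear and perpetual disagreement pays zero. An \emph{equilibrium} is a stationary subgame perfect equilibrium with weakly undominated voting.

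I write $z_C=\sum_{i\in C}z_i$ for vectors, and $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$ for numbers.

\subsection{Expected payoffs}

The \emph{expected payoff} $y_i$ is player $i$'s discounted continuation payoff, which is the price of her vote. For $y\in Y=[0,\chi(N)]^n$, her \emph{proposer surplus} $S_i(y)$ is the maximum of $\chi(C)-y_C$ over feasible coalitions containing $i$ and over $C=\varnothing$. The last option stands for passing and yields zero. Let $\mathcal C_i(y)$ be the menu of maximizers.

Given distributions $\rho_i$ on $\mathcal C_i(y)$, let $\pi_{ij}$ be the probability that $i$ passes or includes $j$. Let $\mu_j=\sum_ip_i\pi_{ij}$. Thus $\pi_{jj}=1$ and $p_j\le\mu_j\le1$. Denote by $M(y)$ the set of vectors $\mu$ obtained in this way, and put
\[
\mathcal T(y)=\bigl\{\bigl(\delta_i(p_iS_i(y)+\mu_iy_i)\bigr)_{i\in N}:\mu\in M(y)\bigr\}.
\]

\begin{prop}[Evdokimov, 2026, Proposition 1]\label{fixed}
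The correspondence $\mathcal T:Y\rightrightarrows Y$ is upper hemicontinuous with non-empty compact convex values. It has a fixed point, and its fixed points are exactly the equilibrium expected payoff vectors.
\end{prop}

The following lemma contains everything that the uniqueness proofs use about monotonicity.

\begin{lem}\label{basic}
Let $y$ be an equilibrium payoff vector and write $S_i=S_i(y)$.
\begin{enumerate}[(i)]
\item Every $S_i$ is positive, $y_N<\chi(N)$, and $y$ is interior to $Y$.
\item $S_i+y_i\ge S_j$ for all $i,j$.
\item If $j\in C\in\mathcal C_i(y)$, then $S_j\ge S_i$. If equality holds, then $C\in\mathcal C_j(y)$.
\end{enumerate}
\end{lem}
\begin{proof}
Total consumption is at most $\chi(N)$ and $y$ is discounted by at least one period, so $y_N<\chi(N)$. Hence $S_i\ge\chi(N)-y_N>0$ and $y_i\ge\delta_ip_iS_i>0$. For (ii), player $i$ can add herself to a coalition in $\mathcal C_j(y)$. For (iii), player $j$ can propose $C$.
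\end{proof}

So nobody passes in equilibrium, $\mu_i$ is the probability that $i$ belongs to the formed coalition, and
\begin{equation}\label{payoff}
\frac{p_iS_i}{y_i}=\frac1{\delta_i}-\mu_i,\qquad i\in N.
\end{equation}

\subsection{Fixed point index}

I use the fixed point index for upper hemicontinuous correspondences with non-empty compact convex values in a compact convex set; see Eraslan and McLennan (2013, Section 5) and McLennan (2018). It assigns an integer to each relatively open set with no fixed point on its boundary. It is additive over disjoint open sets that contain all fixed points, and is unchanged by homotopies that have no fixed point on the boundary. A constant map has index $+1$ at its value, so every such correspondence from the set to itself has total index $+1$. At an interior point $y$, a map $z\mapsto z-J(z-y)$ with $J$ nonsingular has index $\operatorname{sign}\det J$.

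It follows that the fixed point is unique if every fixed point is isolated with index $+1$. An isolated fixed point with index $-1$ implies the existence of another fixed point.

\subsection{Payoff movements near an equilibrium}\label{movements}

For $z\in Y$ with positive coordinates and $\mu'\in M(z)$, define the residual
\[
F_i(z,\mu')=\frac1{\delta_i}-\mu_i'-\frac{p_iS_i(z)}{z_i}.
\]
The element of $\mathcal T(z)$ generated by $\mu'$ has coordinates $z_i-\delta_iz_iF_i(z,\mu')$.

Fix an equilibrium, with associated $y,S,\rho,\pi,\mu$. For $h\in\R^n$, set
\begin{align*}
\dot S_i(h)&=-\min_{C\in\mathcal C_i(y)}h_C, &
G(h)&=\sum_ip_i\sum_C\rho_i(C)\bigl(h_C+\dot S_i(h)\bigr),\\
d_i(h)&=\frac{S_ih_i}{y_i}-\dot S_i(h), &
Q(h)&=\sum_i\frac{p_ih_id_i(h)}{y_i}.
\end{align*}
All four functions are continuous, and $\dot S_i$, $d_i$, and $G$ are positively homogeneous of degree one. We have $G\ge0$. Call $h$ \emph{critical} if $G(h)=0$. This means that $h_C=-\dot S_i(h)$ whenever $\rho_i(C)>0$, so that the equilibrium proposals stay optimal after a small move in direction $h$.

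\begin{lem}\label{expansion}
For all $z=y+e$ sufficiently close to $y$ and all $\mu'\in M(z)$, we have $\mathcal C_i(z)\subseteq\mathcal C_i(y)$ and
\begin{equation}\label{local}
F_i(z,\mu')=\mu_i-\mu_i'+\frac{p_id_i(e)}{z_i},\qquad e\cdot(\mu-\mu')=G(e).
\end{equation}
\end{lem}
\begin{proof}
Options outside $\mathcal C_i(y)$, including passing, remain inferior near $y$. Hence $\mathcal C_i(z)$ consists of the minimizers of $e_C$ in $\mathcal C_i(y)$, and $S_i(z)=S_i+\dot S_i(e)$. The first identity now follows from \eqref{payoff}. The second follows from $e\cdot\mu'=-\sum_ip_i\dot S_i(e)$.
\end{proof}

\section{Multiplicity of expected payoffs}\label{multiplicity}

Without monotonicity, no bound on patience gives uniqueness. The next example only changes the parameters in Example 1 of Evdokimov (2026), which is related to an example of Eraslan and Merlo (2017).

\begin{ex}\label{nonmonotone}
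Take three players with uniform recognition, majority rule, and any common discount factor $\delta$. Put $w_0=\delta/(3-\delta)$ and $w_1=\delta/(3-\delta/2)$, and choose $a\in(w_1,w_0)$. Let $\chi(\{2,3\})=1$ and let every other majority have surplus $a$. Then $(0,w_0,w_0)$ and $(\delta(a-w_1)/3,w_1,w_1)$ are both equilibrium payoff vectors. Players 2 and 3 propose $\{2,3\}$ in both. Player 1 passes in the first and picks one partner uniformly at random in the second.
\end{ex}

The monotone examples share one construction. Partition the players into types, and let the \emph{profile} $c(C)$ count the members of $C$ of each type. A list of profiles $c^j$ with values $V_j>0$ \emph{generates} the game in which $C$ is feasible when $c(C)\ge c^j$ for some $j$, and
\[
\chi(C)=\max\{V_j:c^j\le c(C)\}.
\]
This game is monotone. A vector $y\in\R^n$ is \emph{symmetric} if it is constant on types. In that case $y[c]$ denotes the value of $y_C$ on coalitions with profile $c$.

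A monotone game is \emph{proper} if any two feasible coalitions intersect. A proper game is superadditive when infeasible coalitions are assigned surplus zero.

\begin{prop}\label{many}
For every $\delta\in(8/9,1)$ and $\varepsilon>0$, there are an integer $n_0$ and $\gamma>0$ with the following property. For every integer $L\ge1$, some proper monotone game with $Ln_0$ players, uniform recognition, common discount factor $\delta$, and $1\le\chi\le1+\varepsilon$ on $\mathcal W$ has at least $L+1$ equilibrium payoff vectors. Two of them satisfy $\|y-y'\|_1\ge\gamma\chi(N)$.
\end{prop}
\begin{proof}
Use two types $A$ and $O$ with population shares $f_A=1/4$ and $f_O=3/4$. Let $\E$ denote the average over types with these weights.

\step{1}{A concave surplus function.}
For inclusion rates $m\in[0,1]^2$ and a direction $v\in\R^2_{++}$, put $\tau_X=1/(1-\delta m_X)$, $\omega_X=\delta\tau_Xv_X$, and
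\[
D(m,v)=(\E\omega)^2+\E\tau\,\E[\omega^2]-\E\omega\,\E[\tau\omega].
\]
At $m=(1,0)$, with $v$ chosen so that $\omega=(3,1)$,
\[
D=\frac38\Bigl(9-\frac1{1-\delta}\Bigr)<0.
\]
By continuity, there are rational $m^0\in(1/2,1)\times(0,1)$ and rational $v\in\R^2_{++}$ with $D(m^0,v)<0$. Evaluate $\tau$ and $\omega$ along $m(s)=m^0+sv$, and define $V$ by $V(0)=1$ and $V'/V=\E\omega/\E\tau$. Since $\tau'=\tau\omega$ and $\omega'=\omega^2$, we get $V''/V=D/(\E\tau)^2$. Choose a rational $\bar s>0$ so that, on $[0,\bar s]$, we have $m(s)\in(0,1)^2$ and $V$ is strictly increasing, concave, and at most $1+\varepsilon$.

\step{2}{The equilibria.}
Choose $n_0$ so that $n_0f_X$, $n_0f_Xm^0_X$, and $n_0f_Xv_X\bar s$ are integers for both types. Let $n=Ln_0$ and $s_l=l\bar s/L$ for $l=0,\dots,L$. Write $c(s)=(nf_Xm_X(s))_X$. The profiles $c(s_l)$ are positive integer vectors. Together with the values $V(s_l)$, they generate a game. It is proper because every feasible coalition contains more than half of type $A$.

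Fix $s=s_l$. Put $S=V(s)/\E\tau(s)$ and give each player of type $X$ the payoff $\delta S\tau_X(s)/n$. For this vector $y$, the function
\[
s'\longmapsto V(s')-y[c(s')]=V(s')-\delta S\,\E[\tau(s)m(s')]
\]
is concave. At $s'=s$ its derivative is zero, and its value is $S$ because $\delta\tau m=\tau-1$. So no feasible coalition has $\chi(C)-y_C>S$, and those with profile $c(s)$ attain $S$.

Let each proposer choose uniformly among the coalitions with profile $c(s)$ that contain her. By symmetry, each player of type $X$ is included with probability $m_X(s)$. Hence $y\in\mathcal T(y)$. Finally, $y_N=\delta V(s_l)$ is strictly increasing in $l$. The claims follow with $\gamma=\delta(V(\bar s)-1)/V(\bar s)$.
\end{proof}

A third type of player brings the discount factor slightly below $8/9$.

\begin{prop}\label{sharp}
For every $\delta\in(\delta^*,1)$, some proper monotone game with uniform recognition and common discount factor $\delta$ has more than one equilibrium payoff vector.
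\end{prop}

Appendix~\ref{app-sharp} constructs an equilibrium in which type $A$ is recruited by almost everyone. Type $B$ is always recruited by types $A$ and $B$ and rarely by type $O$, while type $O$ is hardly recruited at all. Ties confine critical symmetric movements to a line on which $Q$ is negative. This gives the equilibrium index $-1$ in the space of symmetric payoff vectors.

\section{Tiers and critical directions}\label{tiers}

\subsection{The tier inequality}

The function $\Phi$ in \eqref{constant} is strictly convex, with $\Phi(0)=8$, $\Phi'(0)=-2$, and $\Phi'(1/4)>0$. Also $\Phi(b)\ge8(1-b)+b^2+6b=7+(1-b)^2$. So its minimizer lies in $(0,1/4)$, and $7<t^*<8$.

Let $\nu_1,\dots,\nu_K>0$ sum to $t^*$. Let $U_1,\dots,U_K$ be random variables with finite supports and means $w_1,\dots,w_K$. Define $\alpha_k,\beta_k\ge0$ by
\begin{equation}\label{alphabeta}
(1+t^*)\alpha_k=\sum_{l\le k}\nu_l(\alpha_k+w_l)^+,\qquad
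(1+t^*)\beta_k=\sum_{l\le k}\nu_l(\beta_k-w_l)^+.
\end{equation}
In each equation, the left side minus the right side is nonpositive at zero and increases with slope at least one. The solutions therefore exist, are unique, and are nondecreasing in $k$. Put
\[
g_k(u)=u^2-\alpha_ku^--\beta_ku^+,\qquad \Gamma=\sum_k\nu_k\,\E g_k(U_k).
\]
Changing the signs of all $U_k$ exchanges $\alpha_k$ and $\beta_k$ and leaves $\Gamma$ unchanged.

\begin{lem}\label{tier}
We have $\Gamma\ge0$. If $\Gamma=0$ and the $U_k$ are not all identically zero, then, after possibly changing the signs of all $U_k$,
\begin{equation}\label{equality}
-\alpha_K<w_K<0,\qquad\text{and}\qquad U_k\ge0,\ \ w_k>0\quad\text{for every }k<K.
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app-tier}. The case $K=1$ explains why the constant is close to $8$. If $w=\E U\ge0$, then $\alpha_1=t^*w$ and $\beta_1=0$, and
\[
\E U^2=\E(U-2w)^2\ge8w\,\E U^-.
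\]
One tier would thus allow total mass $8$, corresponding to the discount factor $8/9$. Two tiers lower the admissible mass to $t^*$. The lemma says that further tiers do not lower it again.

\subsection{The sign of $Q$ on critical directions}

\begin{lem}\label{positive}
Suppose that $\delta_i\le\delta^*$ for all $i$. Fix an equilibrium and a critical direction $h\ne0$. Then $Q(h)\ge0$. If $Q(h)=0$, there are players $a$ and $o$ with
\[
\delta_a=\delta^*,\qquad \mu_a=1,\qquad \mu_o=p_o,\qquad d_a(h)\,d_o(h)>0.
\]
\end{lem}
\begin{proof}
Rescale $\chi$, $y$, and $h$ so that $\max_iS_i=1$. Lemma~\ref{basic}(ii) then gives $y_j\ge1-S_j$. Write $u_i=h_i/y_i$ and suppress the argument $h$. Since $h$ is critical,
\begin{equation}\label{critical}
\dot S_i=-\sum_j\pi_{ij}y_ju_j,\qquad d_i=S_iu_i-\dot S_i,\qquad Q=\sum_ip_iu_id_i.
\end{equation}

\step{1}{Tiers.}
Partition the players into tiers $N_1,\dots,N_K$ by the value of $(S_i,\dot S_i)$, in increasing lexicographic order. Let $k(i)$ be the tier of $i$. Then
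\begin{equation}\label{upward}
\pi_{ij}>0\quad\Longrightarrow\quad k(j)\ge k(i).
\end{equation}
To see this, take $C\ni j$ with $\rho_i(C)>0$. By Lemma~\ref{basic}(iii), either $S_j>S_i$, or $S_j=S_i$ and $C\in\mathcal C_j(y)$. In the second case $\dot S_j\ge-h_C=\dot S_i$.

Let $\nu_k=t^*p_{N_k}$, and let $w_k$ be the $p$-weighted mean of $u$ on $N_k$. Define $U_k$ as follows. Draw $j\in N_k$ with probability proportional to $p_j$. Then return $u_j$ with probability $S_j$, and $w_k$ otherwise. Since $S_j$ is constant on $N_k$, we have $\E U_k=w_k$. Since $S_j>0$, every $u_j$ with $j\in N_k$ is in the support of $U_k$. I will show that $t^*Q\ge\Gamma$.

Because $\dot S_i$ is constant on tiers, $\sum_ip_iu_i\dot S_i=\sum_ip_iw_{k(i)}\dot S_i$. So \eqref{critical} gives
\[
Q=\sum_jp_j(S_ju_j^2+x_ju_j),\qquad\text{where}\quad x_j=\frac{y_j}{p_j}\sum_ip_i\pi_{ij}w_{k(i)}.
\]

\step{2}{Bounds for one player.}
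Fix $j\in N_k$. Equations \eqref{payoff}, \eqref{alphabeta}, and \eqref{upward}, with $(1+t^*)/t^*=1/\delta^*$, give
\begin{align}
\frac{p_j}{y_j}(S_j\alpha_k-x_j)&=\Bigl(\frac1{\delta_j}-\frac1{\delta^*}\Bigr)\alpha_k+\sum_{i:\,k(i)\le k}p_i\bigl[(\alpha_k+w_{k(i)})^+-\pi_{ij}(\alpha_k+w_{k(i)})\bigr],\label{upper}\\
\frac{p_j}{y_j}(S_j\beta_k+x_j)&=\Bigl(\frac1{\delta_j}-\frac1{\delta^*}\Bigr)\beta_k+\sum_{i:\,k(i)\le k}p_i\bigl[(\beta_k-w_{k(i)})^+-\pi_{ij}(\beta_k-w_{k(i)})\bigr].\label{lower}
\end{align}
Every term on the right is nonnegative. Keep only the term $i=j$, for which $\pi_{jj}=1$, and use $y_j\ge1-S_j$. This yields
\begin{equation}\label{bounds}
S_j\alpha_k-x_j\ge(1-S_j)(\alpha_k+w_k)^-,\qquad S_j\beta_k+x_j\ge(1-S_j)(\beta_k-w_k)^-.
\end{equation}

\step{3}{Averaging.}
By \eqref{bounds},
\begin{align*}
S_ju_j^2+x_ju_j&=S_jg_k(u_j)+u_j^-(S_j\alpha_k-x_j)+u_j^+(S_j\beta_k+x_j)\\
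&\ge S_jg_k(u_j)+(1-S_j)\bigl[u_j^-(\alpha_k+w_k)^-+u_j^+(\beta_k-w_k)^-\bigr].
\end{align*}
The means of $u_j^-$ and $u_j^+$ on $N_k$ are at least $w_k^-$ and $w_k^+$. The mean of the last bracket is therefore at least
\[
w_k^-(-\alpha_k-w_k)+w_k^+(w_k-\beta_k)=g_k(w_k).
\]
Summing over tiers gives $t^*Q\ge\Gamma$, and $\Gamma\ge0$ by Lemma~\ref{tier}.

\step{4}{Equality.}
Suppose that $Q=0$, so that $\Gamma=0$. Negating $u$, $\dot S$, and $d$ while keeping the tiers fixed preserves \eqref{critical}, \eqref{upward}, and the conclusion to be proved. We may therefore assume \eqref{equality}. Equality in Step 3 means that the first bound in \eqref{bounds} is tight when $u_j<0$, and the second is tight when $u_j>0$.

By \eqref{equality}, some players have $u_j<0$. All of them lie in $N_K$, where $S_j=1$. For such a player, all the terms discarded from \eqref{upper} vanish. Since $\alpha_K>0$ and $\alpha_K+w_k>0$ for every $k$, this forces $\delta_j=\delta^*$ and $\pi_{ij}=1$ for all $i$. Thus $\mu_j=1$, and $y_j=t^*p_j$ by \eqref{payoff}. The same equation gives $y_j\le t^*p_j$ for every player. Hence, for $i\in N_K$,
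\[
\dot S_i=-\sum_{j\in N_K}\pi_{ij}y_ju_j\ge-t^*\sum_{j\in N_K}p_ju_j=-\nu_Kw_K>0.
\]
Take any $a$ with $u_a<0$. Then $d_a=u_a-\dot S_a<0$.

The contribution of $N_K$ to $Q$ is $\sum_{i\in N_K}p_i(u_i^2-w_K\dot S_i)>0$. So some player $o$ in a tier $k<K$ has $u_od_o<0$. By \eqref{equality}, $u_o>0$ and $d_o<0$. Also $w_l>0$ for all $l\le k$, so $\beta_k=0$. The terms discarded from \eqref{lower} for $j=o$ are then $p_i\pi_{io}w_{k(i)}$ with $i\ne o$, and they vanish. Together with \eqref{upward}, this gives $\mu_o=p_o$.
\end{proof}

\section{Uniqueness up to the threshold}\label{uniqueness}

A critical direction with $Q(h)=0$ cannot lead to nearby fixed points. It would require either recruiting player $a$ more often, although she is always included, or recruiting player $o$ less often, although nobody else recruits her. The next lemma makes this precise.

\begin{lem}\label{index}
Suppose that $\delta_i\le\delta^*$ for all $i$. Then every equilibrium payoff vector $y$ is isolated and has index $+1$. If $\delta_i<\delta^*$ for all $i$, then moreover
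\begin{equation}\label{strict}
(z-y)\cdot F(z,\mu')>0\qquad\text{for all $z\ne y$ near $y$ and all }\mu'\in M(z).
\end{equation}
\end{lem}
\begin{proof}
\step{1}{Limit directions.}
Suppose that $z^\ell=y+\varepsilon^\ell h^\ell$, where $\varepsilon^\ell\downarrow0$ and $\|h^\ell\|=1$, and that $\mu^\ell\in M(z^\ell)$ satisfies $h^\ell\cdot F(z^\ell,\mu^\ell)\le0$. Pass to a subsequence with $h^\ell\to h$. By \eqref{local},
\begin{equation}\label{limit}
0\ge\frac{h^\ell\cdot F(z^\ell,\mu^\ell)}{\varepsilon^\ell}=\frac{G(h^\ell)}{\varepsilon^\ell}+\sum_i\frac{p_ih^\ell_id_i(h^\ell)}{z^\ell_i}.
\end{equation}
The last sum tends to $Q(h)$, and $G\ge0$. Hence $G(h)=0$ and $Q(h)\le0$. Lemma~\ref{positive} gives $Q(h)=0$ and provides players $a$ and $o$. Since $\delta_a=\delta^*$, no such sequence exists when all discount factors are below $\delta^*$. This proves \eqref{strict}.

\step{2}{Homotopy.}
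Let $H_\lambda(z)=(1-\lambda)y+\lambda\mathcal T(z)$ for $\lambda\in[0,1]$. Suppose that there are fixed points $z^\ell\ne y$ of $H_{\lambda^\ell}$ converging to $y$. Then $\lambda^\ell>0$. Write $z^\ell=y+\varepsilon^\ell h^\ell$ as above, and put $c^\ell=(1-\lambda^\ell)/\lambda^\ell\ge0$. The fixed point condition says that, for some $\mu^\ell\in M(z^\ell)$,
\[
F_i(z^\ell,\mu^\ell)=-\frac{c^\ell\varepsilon^\ell h_i^\ell}{\delta_iz_i^\ell},\qquad i\in N.
\]
So Step 1 applies. By \eqref{limit}, $c^\ell\sum_i(h_i^\ell)^2/(\delta_iz_i^\ell)\le-Q(h)+o(1)$, and therefore $c^\ell\to0$. Now \eqref{local} gives
\[
\frac{\mu_i^\ell-\mu_i}{\varepsilon^\ell}\longrightarrow\frac{p_id_i(h)}{y_i}.
\]
Since $\mu_a^\ell\le1=\mu_a$ and $\mu_o^\ell\ge p_o=\mu_o$, we obtain $d_a(h)\le0\le d_o(h)$. This contradicts $d_a(h)d_o(h)>0$.

Thus $y$ has a neighborhood in which it is the only fixed point of every $H_\lambda$. It is isolated, and its index is that of the constant map $H_0$.
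\end{proof}

\begin{theorem}\label{main}
Let $\bar\delta\in(0,1)$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\bar\delta\le\delta^*$.
\item Every monotone game with $\max_i\delta_i\le\bar\delta$ has a unique equilibrium expected payoff vector.
\item Every proper monotone game with uniform recognition and common discount factor $\bar\delta$ has a unique equilibrium expected payoff vector.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), Lemma~\ref{index} shows that the compact set of fixed points is finite and that each has index $+1$. The indices sum to one, which gives (ii). Statement (iii) is a special case of (ii). Proposition~\ref{sharp} shows that (iii) implies (i).
\end{proof}

By \eqref{payoff}, uniqueness of $y$ also determines each player's probability of inclusion.

\section{Large legislatures}\label{legislatures}

The gap between $\delta^*$ and $8/9$ comes from the presence of several tiers. By Lemma~\ref{basic}(ii), proposer surpluses differ by at most the price of one vote. When every vote is cheap, the surpluses are nearly equal, and the one-tier constant $8/9$ determines whether equilibria can be far apart.

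\begin{theorem}\label{large}
For every $\eta>0$ there is $\bar p>0$, depending only on $\eta$, with the following property. In any monotone game with $\max_ip_i\le\bar p$, let two equilibria have payoff vectors $y,y'$ and inclusion probabilities $\mu,\mu'$. If $\delta_i\mu_i\le8/9$ and $\delta_i\mu'_i\le8/9$ for all $i$, then
\[
\|y-y'\|_1\le\eta\,\chi(N).
\]
In particular, this bound holds for any two equilibria if $\max_i\delta_i\le8/9$. Both statements are false if $8/9$ is replaced by a larger number.
\end{theorem}

The proof compares the two equilibria directly. It uses the following inequality, proved in Appendix~\ref{app-psi}.

\begin{lem}\label{psi}
On $[1,2]\times[1,9]^2$, the function
\[
\psi(\lambda,\tau,\tau')=(\lambda-1)(\lambda^4-1)+(\lambda^4\tau'-\tau)\Bigl[\lambda\Bigl(1-\frac1{\tau'}\Bigr)-\Bigl(1-\frac1\tau\Bigr)\Bigr]
\]
is nonnegative. It vanishes only if $\lambda=1$ and $\tau=\tau'$.
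\end{lem}

\begin{proof}[Proof of Theorem~\ref{large}]
Let $S=\max_iS_i(y)$ and $m_i=\mu_i-p_i(S-S_i(y))/y_i$. By Lemma~\ref{basic}(ii), $0\le\mu_i-p_i\le m_i\le\mu_i$. Also $p_iS_i(y)+\mu_iy_i=p_iS+m_iy_i$. The payoff equation becomes
\[
y_i=\delta_ip_iS\tau_i,\qquad \tau_i=\frac1{1-\delta_im_i}\in[1,9].
\]
Define $S',m',\tau'$ in the same way for $y'$, and assume $S'\ge S$. Since $S\ge\chi(N)-y_N\ge\chi(N)-9S$ and $S'\le\chi(N)$, we can write $S'=\lambda^4S$ with $\lambda\in[1,2]$.

If $i$ proposes $C$ in the first equilibrium, then $S'\ge\chi(C)-y'_C=S_i(y)+y_C-y'_C$. Averaging over proposers and proposals gives
\[
S'\ge S+m\cdot y-\mu\cdot y'\ge S+m\cdot(y-y')-\bar p\chi(N).
\]
The same argument applies with the equilibria exchanged. Thus
\[
S'-S+m\cdot(y'-y)\ge-\bar p\chi(N),\qquad S'-S+m'\cdot(y'-y)\le\bar p\chi(N).
\]
Subtract the first inequality from $\lambda$ times the second, and use $\delta_im_i=1-1/\tau_i$ and its primed analogue. The result is
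\[
S\sum_ip_i\,\psi(\lambda,\tau_i,\tau_i')\le3\bar p\chi(N).
\]
By Lemma~\ref{psi} and compactness, there is $\kappa>0$, depending only on $\eta$, such that $|\lambda^4\tau'-\tau|\le\eta/2+\kappa\psi$ on $[1,2]\times[1,9]^2$. Hence
\[
\|y-y'\|_1\le S\sum_ip_i|\lambda^4\tau_i'-\tau_i|\le(\eta/2+3\kappa\bar p)\chi(N).
\]
Take $\bar p=\eta/(6\kappa)$. The last claim of the theorem follows from Proposition~\ref{many} as $L\to\infty$.
\end{proof}

\section{Applications and comparative statics}\label{applications}

Evdokimov (2026) studies government formation when surplus comes from assigning parties to ministries and each party has one vote. Unequal seat shares can take the model outside his theorem. With weights $(2,1,1,1)$ and quota $3$, party 1 can be neither dropped from $\{1,2\}$ nor replaced by a single party, although $\{2,3,4\}$ wins. No characteristic function on this feasible family is $M^\natural$-concave. Theorem~\ref{main} gives uniqueness for all seat distributions when discount factors are at most $\delta^*$. Under the same bound it covers bicameral rules, veto players, and any monotone pattern of complementarities.

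Two of his conclusions about dependence on the primitives also extend to these games.

\begin{cor}
Fix $\mathcal W$. On the set of monotone games with $\delta\in(0,\delta^*]^n$, the equilibrium payoff vector is continuous in $(\chi,p,\delta)$, and $y_i$ is nondecreasing in $\delta_i$.
\end{cor}
\begin{proof}
Along a convergent sequence of primitives, payoffs and proposal distributions are bounded. Their limit points satisfy the optimality conditions and payoff equations of the limit game. Uniqueness therefore implies continuity.

By continuity, it suffices to prove monotonicity when all discount factors are below $\delta^*$. Raise $\delta_i$ slightly to $\delta_i'$, and let $z$ and $\mu'$ describe the new equilibrium. In the original game, $F(z,\mu')$ has $i$th coordinate $1/\delta_i-1/\delta_i'>0$ and all other coordinates zero. By \eqref{strict}, either $z=y$ or $z_i>y_i$. A continuous function that does not decrease under sufficiently small increases from any point is nondecreasing.
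\end{proof}

\section{Conclusion}\label{conclusion}

In monotone games, multiplicity of stationary payoffs requires a player whose discount factor exceeds $\delta^*$. When all recognition probabilities are small, multiplicity of non-negligible size requires a player whose discount factor and inclusion probability have a product above $8/9$. Neither bound can be improved.

The counterexamples near $\delta^*$ use many players, and I have not determined the threshold for a fixed number of players. The arguments also rely on excluded players receiving zero. Whether a similar threshold exists when the remaining players continue to bargain, as in Okada (1996), is left open.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof of Proposition~\ref{sharp}}\label{app-sharp}

\begin{proof}
Put $t=\delta/(1-\delta)>t^*$. There are three types $A,B,O$ with positive population shares $f_X$. Write $\nu_X=tf_X$.

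\step{1}{A limiting quadratic form.}
For $u\in\R^3$, define
\[
Q_\infty(f,u)=\sum_X\nu_Xu_X^2+(\nu_Au_A+\nu_Bu_B)\Bigl(\nu_Au_A+\frac{\nu_Bu_B}{1+\nu_O}\Bigr)+\nu_Ou_O\,\nu_Au_A.
\]
Let $b\in(0,1/4)$ minimize $\Phi$, and put $q=\sqrt{b^2+(1-b)^2}>3/4$. Choose
\[
\nu_O=4/q,\qquad \nu_A+\nu_B=t-\nu_O,\qquad \nu_A-\nu_B=b(1+\nu_O),\qquad u=(-1,1,b+q).
\]
The three masses are positive because $\nu_O+b(1+\nu_O)<20/3+1/4<t$. Substitution gives
\begin{align*}
Q_\infty&=\nu_O(b+q)^2-(\nu_A+\nu_B)-(2-b)(\nu_A-\nu_B)\\
&=\nu_O(2q^2+2bq)-2b+b^2-t=\Phi(b)-t<0.
\end{align*}
Put $(\eta_A,\eta_B,\eta_O)=(t,\,t/(1+\nu_O),\,\delta)$. Perturb $f$ to a rational vector of shares, and then perturb and rescale $u$. In this way we can keep $Q_\infty<0$ and arrange that
\[
(\eta_Au_A,\eta_Bu_B,\eta_Ou_O)=(-k_A,k_B,k_O)
\]
for positive integers $k_A,k_B,k_O$.

\step{2}{A finite game and an equilibrium.}
Take $n$ large, with every $n_X=nf_X$ an integer. In the order $(A,B,O)$, define the profiles
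\begin{align*}
c^0&=(n_A,n_B,0), & c^1&=(n_A-k_B-k_O,0,1),\\
c^2&=c^1+(k_B,k_A,0), & c^3&=c^1+(k_O,0,k_A).
\end{align*}
Let proposers of types $A$ and $B$ choose $A\cup B$. Let a proposer of type $O$ pick $c^1$, $c^2$, or $c^3$ with equal probabilities, and then choose uniformly among the coalitions with that profile containing her. The resulting inclusion vector $\mu$ is symmetric. Its values on the three types tend to $(1,1-f_O,0)$ as $n\to\infty$.

Set $S_i=1$ on $A\cup B$ and $S_i=1-n^{-2}$ on $O$, and put
\[
y_i=\frac{\delta S_i}{n(1-\delta\mu_i)}.
\]
Then $ny_i\to\eta_X$ for $i$ of type $X$. Consider the game generated by the four profiles with values
\[
V_0=1+y[c^0],\qquad V_j=1-n^{-2}+y[c^j]\quad(j=1,2,3).
\]
For large $n$, every feasible coalition contains more than half of $A$, so the game is proper.

If $\chi(C)=V_j$ with $c(C)\ge c^j$, then $\chi(C)-y_C\le V_j-y[c^j]$, with equality only when $c(C)=c^j$. If $j=0$ and $C$ contains a player $i\in O$, then $\chi(C)-y_C\le1-y_i<1-n^{-2}$ for large $n$. Conversely, a coalition with profile $c^j$ has surplus at least $V_j$. It follows that $S_i(y)=S_i$. The menu of a player in $A\cup B$ is $\{A\cup B\}$. The menu of a player in $O$ consists of all coalitions containing her with profile $c^1$, $c^2$, or $c^3$. So the prescribed proposals are optimal and $y\in\mathcal T(y)$.

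\step{3}{A critical line.}
Let $h$ be the symmetric vector with values $(-k_A,k_B,k_O)/n$. Then $h[c^1]=h[c^2]=h[c^3]$, so $h_C$ is constant on every menu. As $n\to\infty$, we have $h_i/y_i\to u_X$ for $i$ of type $X$, and
\[
-\dot S_i(h)=\nu_Au_A+\frac{\nu_Bu_B}{1+\nu_O}\quad(i\in A\cup B),\qquad -\dot S_i(h)\to\nu_Au_A\quad(i\in O).
\]
Hence $tQ(h)\to Q_\infty$. Fix $n$ large enough that $Q(h)<0$.

For symmetric $v$, $G(v)$ equals $f_O$ times the difference between the mean and the minimum of $v[c^1],v[c^2],v[c^3]$. It vanishes only when $v$ is a multiple of $h$. So there is $\kappa>0$ with $G(v)\ge\kappa\|v\|$ for all symmetric $v\perp h$.

Write a small symmetric $e$ as $sh+v$ with $v\perp h$, and define the reflection $Re=v-sh$. Let $z=y+e$ and $\mu'\in M(z)$. Because $h_C$ is constant on menus, we have $h\cdot(\mu-\mu')=0$, $G(e)=G(v)$, and $d_i(e)=sd_i(h)+d_i(v)$ for either sign of $s$. By \eqref{local},
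\begin{equation}\label{reflection}
Re\cdot F(z,\mu')\ge\kappa\|v\|-s^2\bigl(Q(h)+o(1)\bigr)-O(\|v\|\,\|e\|)>0
\end{equation}
for all sufficiently small symmetric $e\ne0$.

\step{4}{The index.}
Let $Y^s$ be the three-dimensional box of symmetric vectors in $Y$, and let $\mathcal T^s(z)=\mathcal T(z)\cap Y^s$ for $z\in Y^s$. Averaging over type-preserving permutations shows that $\mathcal T^s(z)$ is non-empty. Its values are compact and convex, and its graph is closed.

Work on a small closed ball around $y$ in the interior of $Y^s$. Let $F$ range over the residuals of the elements of $\mathcal T^s(z)$. These residuals are symmetric and bounded. For small $\varepsilon>0$ and $\lambda\in[0,1]$, consider in turn the homotopies
\[
z\longmapsto\Bigl\{\bigl(z_i-[(1-\lambda)\delta z_i+\lambda\varepsilon]F_i\bigr)_{i\in N}\Bigr\},
\qquad
z\longmapsto\bigl\{z-\varepsilon[(1-\lambda)F+\lambda R(z-y)]\bigr\}.
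\]
Both are upper hemicontinuous with compact convex values in $Y^s$. By \eqref{reflection}, neither has a fixed point other than $y$. Together they join $\mathcal T^s$ to the map $z\mapsto z-\varepsilon R(z-y)$, whose index is $\operatorname{sign}\det R=-1$. So $\mathcal T^s$ has another fixed point. By Proposition~\ref{fixed}, it is a second equilibrium payoff vector.
\end{proof}

\subsection{Proof of Lemma~\ref{tier}}\label{app-tier}

\begin{proof}
Write $\alpha=\alpha_K$, $\beta=\beta_K$, and $T=1+t^*<9$. If $\alpha=\beta=0$, then $\Gamma=\sum_k\nu_k\E U_k^2$, which is positive unless all $U_k$ vanish. Otherwise, rescale the $U_k$ and change their signs if necessary so that
\[
\alpha+\beta=4,\qquad 0\le\beta\le2\le\alpha.
\]

\step{1}{Completing the square.}
Put
\[
W=\sum_k\nu_kw_k,\qquad r_+=\sum_k\nu_k(w_k-\beta)^+,\qquad r_-=\sum_k\nu_k(-w_k-\alpha)^+.
\]
Using $x^+=x+x^-$ in \eqref{alphabeta} gives $\alpha=W+r_-$ and $\beta=-W+r_+$. Consequently
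\[
r_++r_-=4,\qquad 4W=\alpha r_+-\beta r_-.
\]
Let $X_k=\nu_k\E U_k^+$ and $Z_k=\nu_k\E U_k^-$, and define
\[
L=\sum_k\bigl[(\alpha-\alpha_k)Z_k+(\beta-\beta_k)X_k\bigr]\ge0.
\]
The identity $u^2-\alpha u^--\beta u^++1=(|u|-1)^2+(2-\beta)u$ yields
\begin{equation}\label{square}
\Gamma+t^*=\sum_k\nu_k\E(|U_k|-1)^2+\frac m4r_+-\frac{(2-\beta)\beta}4r_-+L,
\end{equation}
where $m=(2-\beta)(4-\beta)\in[0,8]$.

If $w_k<-\alpha$, then Jensen's inequality and $(x+x')^2\ge4xx'$ give
\[
\E(|U_k|-1)^2\ge(-w_k-1)^2\ge4(\alpha-1)(-w_k-\alpha).
\]
Here $4(\alpha-1)-(2-\beta)\beta/4=4+(2-\beta)(4-\beta/4)\ge4$. For $k$ in $P=\{k:w_k>\beta\}$, Jensen's inequality gives $\E(|U_k|-1)^2\ge\varphi(w_k)$, where $\varphi(w)=((w-1)^+)^2$. So \eqref{square} implies
\begin{equation}\label{master}
\Gamma+t^*\ge4r_-+\frac m4r_++\sum_{k\in P}\nu_k\varphi(w_k)+L+D,
\end{equation}
where $D\ge0$ is the sum of $\nu_k\E(|U_k|-1)^2$ over tiers with $-\alpha\le w_k\le\beta$. I will use the tangent bound
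\begin{equation}\label{tangent}
\varphi(w)\ge c(w-1)-c^2/4\qquad\text{for all }c\ge0.
\end{equation}
Write $\nu_P=\sum_{k\in P}\nu_k$.

\step{2}{The case $\nu_P\le2$.}
With $c=2$, \eqref{tangent} reads $\varphi(w)\ge2(w-\beta)-(3-2\beta)$. Since $2+m/4\le4$ and $r_++r_-=4$, \eqref{master} gives
\[
\Gamma+t^*\ge4r_-+(2+m/4)r_+-(6-4\beta)^+\ge8+m-(6-4\beta)^+\ge8.
\]
The last inequality holds because $m\ge0$ and $m-(6-4\beta)=(\beta-1)^2+1$. Thus $\Gamma>0$ in this case. Assume from now on that $\nu_P>2$.

\step{3}{Using the order of the tiers.}
Let $Z_{<l}=\sum_{k<l}Z_k$, and fix $l\in P$. In the equation for $\beta_l$, the terms with $k\in P$ vanish, including the term $k=l$. Each remaining term is at most $\nu_k\beta_l+Z_k$. Hence $T\beta_l\le(t^*-\nu_P)\beta_l+Z_{<l}$, and so
\begin{equation}\label{three}
Z_{<l}\ge3\beta_l,\qquad l\in P.
\end{equation}
Subtracting the equation for $\alpha_k$ from that for $\alpha$ gives $T(\alpha-\alpha_k)\ge\sum_{l>k}\nu_l(\alpha+w_l)^+$. Therefore
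\[
\sum_k(\alpha-\alpha_k)Z_k\ge\frac HT,\qquad\text{where}\quad H=\sum_l\nu_l(\alpha+w_l)^+Z_{<l}\ge0.
\]
Split $H/T$ into $H/9$ and a remainder. Using \eqref{three} and $X_l\ge\nu_lw_l$, we get
\begin{align}
L&\ge\Bigl(\frac1T-\frac19\Bigr)H+\sum_{l\in P}\nu_l\Bigl[\beta_l\frac{\alpha+w_l}3+(\beta-\beta_l)w_l\Bigr]\notag\\
&\ge\Bigl(\frac1T-\frac19\Bigr)H+\sum_{l\in P}\nu_l\,\beta\min\Bigl\{\frac{\alpha+w_l}3,\,w_l\Bigr\}.\label{loss}
\end{align}

\step{4}{Two scalar bounds.}
Let $w=\beta+v$ with $v>0$, so that $\alpha+w=4+v$. First take $c=7\beta/6$ in \eqref{tangent}. Since $c\beta\ge c^2/4$, we have $\varphi(w)\ge cv-c$. Hence
\begin{equation}\label{branch1}
\frac m4v+\varphi(w)+\beta\frac{\alpha+w}3\ge\Bigl(2+\frac{\beta^2}4\Bigr)v+\frac\beta6>\frac{t^*}4v.
\end{equation}
Next take $c=2(q+\beta-1)\ge0$, where $q=\sqrt{\beta^2+(1-\beta)^2}$. Then $c(\beta-1)-c^2/4=-\beta^2$, so $\varphi(w)\ge cv-\beta^2$. Hence
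\begin{equation}\label{branch2}
\frac m4v+\varphi(w)+\beta w\ge\Bigl(\frac m4+c+\beta\Bigr)v=\frac{\Phi(\beta)}4v\ge\frac{t^*}4v.
\end{equation}
Insert \eqref{loss} into \eqref{master}, and apply \eqref{branch1} and \eqref{branch2} to each tier in $P$. This gives
\[
\Gamma+t^*\ge4r_-+\frac{t^*}4r_++\Bigl(\frac1T-\frac19\Bigr)H+D\ge t^*.
\]
Thus $\Gamma\ge0$.

\step{5}{Equality.}
If $\Gamma=0$, then $\nu_P>2$ and $r_-=H=D=0$. Also $\beta>0$, since otherwise $\Phi(\beta)=8$ and both scalar bounds are strict.

From $r_-=D=0$ we get $|U_k|=1$ for every $k\notin P$. Hence $w_k\ge-1>-\alpha$ for all $k$. Then $H=0$ forces $Z_{<K}=0$, so $U_k\ge0$ for $k<K$. For these $k$, either $k\in P$ or $U_k=1$, and in both cases $w_k>0$. Finally, $\beta>0$ requires some negative mean by \eqref{alphabeta}. So $w_K<0$, which completes \eqref{equality}.
\end{proof}

\subsection{Proof of Lemma~\ref{psi}}\label{app-psi}

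\begin{proof}
With $r=\tau'/\tau$, expansion gives
\[
\psi=\lambda^4r+\frac\lambda r-\lambda^4-\lambda+(\lambda-1)\tau(\lambda^4r-1).
\]
For $\lambda=1$ this equals $r+1/r-2$, which is nonnegative and vanishes only at $r=1$. Let $\lambda>1$.

If $\lambda^4r\ge1$, use $\tau\ge1/r$ and then the inequality of arithmetic and geometric means:
\[
\psi\ge\lambda^4r+\frac1r+\lambda^5-2\lambda^4-\lambda\ge2\lambda^2+\lambda^5-2\lambda^4-\lambda=\lambda(\lambda+1)(\lambda-1)^3>0.
\]
If $\lambda^4r<1$, use $\tau\le9$ in the same way:
\[
\psi\ge\lambda^4(9\lambda-8)r+\frac\lambda r-(\lambda^4+10\lambda-9)\ge2\sqrt{\lambda^5(9\lambda-8)}-(\lambda^4+10\lambda-9).
\]
The right side is positive because, with $x=\lambda-1\in(0,1]$,
\[
4\lambda^5(9\lambda-8)-(\lambda^4+10\lambda-9)^2=216x^3+228x^4+108x^5+8x^6-8x^7-x^8>0.\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
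\item Ambrus, A., and S. E. Lu. 2015. ``A Continuous-Time Model of Multilateral Bargaining.'' \emph{American Economic Journal: Microeconomics} 7(1): 208--249.
\item Baron, D. P., and J. A. Ferejohn. 1989. ``Bargaining in Legislatures.'' \emph{American Political Science Review} 83: 1181--1206.
\item Eraslan, H. 2002. ``Uniqueness of Stationary Equilibrium Payoffs in the Baron--Ferejohn Model.'' \emph{Journal of Economic Theory} 103: 11--30.
\item Eraslan, H., and A. McLennan. 2013. ``Uniqueness of Stationary Equilibrium Payoffs in Coalitional Bargaining.'' \emph{Journal of Economic Theory} 148: 2195--2222.
\item Eraslan, H., and A. Merlo. 2017. ``Some Unpleasant Bargaining Arithmetics?'' \emph{Journal of Economic Theory} 171: 293--315.
\item Evdokimov, K. S. 2026. ``Multiplicity and Uniqueness of Stationary Expected Payoffs in Coalitional Bargaining.'' arXiv:2611.00542.
\item Facchinei, F., and J.-S. Pang. 2003. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems.} Springer.
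\item Gomes, A. 2015. ``Multilateral Negotiations and Formation of Coalitions.'' \emph{Journal of Mathematical Economics} 59: 77--91.
\item Kalandrakis, T. 2006. ``Regularity of Pure Strategy Equilibrium Points in a Class of Bargaining Games.'' \emph{Economic Theory} 28: 309--329.
\item McLennan, A. 2018. \emph{Advanced Fixed Point Theory for Economics.} Springer.
\item Okada, A. 1996. ``A Noncooperative Coalitional Bargaining Game with Random Proposers.'' \emph{Games and Economic Behavior} 16: 97--108.
\item Yan, H. 2009a. ``Uniqueness in Random-Proposer Multilateral Bargaining.'' As cited in Evdokimov (2026).
\item Yan, H. 2009b. Paper on multiplicity in random-proposer bargaining, cited as Yan (2009b) in Evdokimov (2026).
\end{list}

\end{document}
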